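\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,xcolor,amsmath,amssymb,amsthm,bm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\shaded}[2]{\par\smallskip\noindent\fcolorbox{black}{#1}{%
\begin{minipage}{\dimexpr\columnwidth-2\fboxsep-2\fboxrule\relax}#2\end{minipage}}\par\smallskip}
\newcommand{\A}{\mathbb{A}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nA}[1]{\|#1\|_{\A}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Variance Is the Only Obstruction to Strong Duality in Nonconvex Risk-Constrained Learning}
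\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which uniformly integrable risk envelopes guarantee strong duality in risk-constrained learning with nonconvex losses and decomposable policy spaces. Every problem built on a given envelope exhibits strong duality if and only if there is no region of the feature space on which the envelope dominates a multiple of the variance. We assume neither law invariance, monotonicity nor nonatomicity. For bounded envelopes, the constant in this domination also determines, up to logarithmic factors, the worst-case cost of using deterministic policies, which controls the duality gap. Both results rest on a necessary and sufficient, quantitative form of the convexity theorems of A.~A.~Lyapunov and J.~J.~Uhl, valid in every Banach space, whose exponent and logarithmic factor are optimal. By specializing to worst-case subgroup risks, we show that a countable class of subgroups yields strong duality under all nonatomic distributions exactly when it is a universal Glivenko--Cantelli class. When the features have densities, strong duality extends to much larger classes, to which neither Uhl's theorem nor the Kingman--Robertson theorem applies.
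\end{abstract}

\section{Introduction}
Predictors used in medicine, lending or communication networks must be fair, robust or safe as well as accurate. Constrained learning states such requirements explicitly, and the resulting programs are usually solved through their Lagrangian duals \cite{Chamon,Rahimi}. Since the losses involved are nonconvex, this practice needs justification. When all requirements are expectations, the justification is Lyapunov's convexity theorem. If the features are nonatomic and policies can be spliced along measurable sets, then the attainable vectors of expected losses form a convex set, and \emph{strong duality} follows \cite{Luo,Chamon,KP23}.

Expectations say little about rare inputs or small populations, so one would like to replace them by \emph{risk measures} \cite{SDR}. Kalogerias and Pougkakiotis \cite{KP23} proposed a two-step compositional framework for this purpose. They asserted that strong duality persists for all real-valued, convex, lower semicontinuous and positively homogeneous risk measures on $\mathcal L_1$. That assertion needs a further hypothesis: the revised version of their companion paper \cite{KP}, on which it relies, gives a mean-CVaR problem with a positive duality gap. The same revision contains what is, to our knowledge, the strongest published positive result. It recovers strong duality, through the Kingman--Robertson theorem \cite{KR}, when a conditionally nonatomic part of the features is averaged out before any risk is evaluated.

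This leaves three questions. First, which risks are compatible with strong duality? Uhl's theorem \cite{Uhl} applies when the risk envelope is compact, and the Kingman--Robertson theorem applies when the envelope is exactly blind to some perturbation of the loss on every set. Natural envelopes have neither property. Second, is the CVaR example typical, or can duality fail for other reasons? Third, how large is the failure when it occurs?

We answer these questions with one inequality. Call a set $A$ of features a \emph{variance region} if the envelope detects every perturbation $g$ supported on $A$, with $|g|\le1$, at a level proportional to $\E\{g^2\}$. We prove that variance regions are the only obstruction to strong duality (Theorem~\ref{thm:main}), and that their constants measure the size of the obstruction (Theorem~\ref{thm:size}). Atoms and CVaR, the two familiar sources of duality gaps, are both special cases. The second moment cannot be replaced by any fixed lower moment, so CVaR does not account for all gaps. The tool behind these results is a convexity theorem for arbitrary vector measures (Theorem~\ref{thm:convex}).

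We then consider risks defined as the worst average loss over a class of subgroups \cite{Kearns,DHN}. For these, distribution-free strong duality turns out to be equivalent to the uniform law of large numbers. For features with densities, strong duality holds even if the subgroups are all decision trees of a given size with arbitrary measurable splits on $d-1$ linear features (Theorem~\ref{thm:groups}).

\paragraph*{\textbf{Notation}} We write $\mathbb N_m=\{0,\dots,m\}$ and $\mathbb N_m^+=\{1,\dots,m\}$. The expectation $\E$, the norms $\|\cdot\|_p$ and the pairing $\ip{\zeta}{g}=\E\{\zeta g\}$ refer to a reference probability measure $\Pm$. Sets and functions are measurable, and inequalities between functions hold almost everywhere. For a set $S$, we let $\K_S=\{g:|g|\le\one_S\}$. A \emph{sign on $S$} is a function $s$ with $|s|=\one_S$. Logarithms are natural, and $\sgn0=1$.

\section{A Convexity Theorem for Risk-Constrained Functional Programming}\label{sec:convex}
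Let $\Pm$ be a probability measure, possibly with atoms. An \emph{envelope} is a nonempty set $\A\subseteq\mathcal L_1(\Pm)$ that is uniformly integrable, i.e., $\sup_{\zeta\in\A}\E\{|\zeta|\one_{\{|\zeta|>M\}}\}\to0$ as $M\to\infty$. It defines a risk measure and a seminorm,
\[
\rho_\A(g)\triangleq\sup_{\zeta\in\A}\ip{\zeta}{g},\qquad
\nA g\triangleq\max\{\rho_\A(g),\rho_\A(-g)\}.
\]
Neither changes if $\A$ is replaced by its convex hull. By uniform integrability, the modulus
\[
\omega(t)\triangleq\sup\{\nA g:|g|\le1,\ \|g\|_1\le t\}
\]
tends to zero with $t$. Hence $\nA\cdot$ is $\mathcal L_2$-continuous on each $\K_S$.

\shaded{blue!5}{\begin{definition}\label{def:region}
A set $A$ with $\Pm(A)>0$ is a \emph{variance region} of $\A$, with constant $\beta>0$, if
\begin{equation}
\nA g\ge\beta\,\E\{g^2\}\quad\text{for all }g\in\K_A.\tag{V}\label{eq:V}
\end{equation}
The \emph{variance index} $\mathsf v(\A)$ is the supremum of $\beta\,\Pm(A)$ over all such pairs, and is zero if there are none.
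\end{definition}}

If $\Pm$ is nonatomic, we may shrink $A$ until $\Pm(A)\le1/2$. Then $\E\{g^2\}$ and the variance of $g$ agree within a factor of two on $\K_A$, which explains the name. The known cases fit the definition as follows.
\begin{itemize}
\item Every atom $A$ with $\nA{\one_A}>0$ is a variance region.
\item For $\alpha\in(0,1)$, the envelope of $\mathrm{CVaR}_\alpha$ consists of the densities bounded by $1/\alpha$. It contains $1+\eta(\sgn g-\E\{\sgn g\})$, where $\eta=\frac12\min\{1,\alpha^{-1}-1\}$. Taking $\E\{g\}\ge0$ by symmetry, we get $\nA g\ge\eta\|g\|_1$. So the whole space is a variance region.
\item If $\Pm$ is nonatomic and $\A$ is totally bounded in $\mathcal L_1$, there is no variance region, because a Rademacher sequence on $A$ tends to zero uniformly on $\A$. This is the situation in the theorems of Lyapunov and Uhl.
\item There is also none if $\A$ is \emph{thin}, meaning that every set of positive measure supports a bounded $g\ne0$ with $\nA g=0$. This is the situation in \cite{KR,KP}.
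\end{itemize}

We measure the failure of convexity by
\[
\mathsf h(\A)\triangleq\sup_S\ \sup_{\theta\in\K_S}\ \inf_{|s|=\one_S}\nA{s-\theta}.
\]
Our convexity theorem compares this quantity with $\mathsf v(\A)$. It needs one lemma, whose proof adapts the variational principle of Borwein and Preiss \cite{BP}.

\begin{lemma}\label{lem:var}
For every set $S$ and every $t>0$, there is $u\in\K_S$ such that $\nA u\le t\,\Pm(S)$ and
\[
2\nA g\ge t\,\E\{g^2\}\quad\text{whenever }|g|\le\one_S-|u|.
\]
\end{lemma}
\begin{proof}
We work on $\K_S$, which is closed in $\mathcal L_2$. Set $J_0(g)=\nA g-t\|g\|_2^2$ and $u_0=0$. Given $J_k$ and $u_k$, let
\[
J_{k+1}(g)=J_k(g)+t2^{-k-2}\|g-u_k\|_2^2 .
\]
Since $J_{k+1}(u_k)=J_k(u_k)$, we can choose $u_{k+1}\in\K_S$ with
\[
J_{k+1}(u_{k+1})\le\min\{J_k(u_k),\ \inf J_{k+1}+8^{-k-1}\}.
\]
For $k\ge1$, this gives
\[
t2^{-k-2}\|u_{k+1}-u_k\|_2^2\le J_k(u_k)-J_k(u_{k+1})\le8^{-k},
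\]
so $u_k$ converges in $\mathcal L_2$ to some $u\in\K_S$. The continuous functions $J_k$ increase uniformly to a limit $J$, and $J(u)=\lim_kJ_k(u_k)=\inf J$. Moreover, $J_0(u)\le J(u)\le J_0(0)=0$, whence $\nA u\le t\|u\|_2^2\le t\,\Pm(S)$.

The coefficients $t2^{-k-2}$ sum to $t/2$. Thus $J(g)$ equals $\nA g-\frac t2\|g\|_2^2$ plus an affine function of $g$. If $|g|\le\one_S-|u|$, then $u\pm g\in\K_S$, and
\[
0\le J(u+g)+J(u-g)-2J(u)\le2\nA g-t\|g\|_2^2.\qedhere
\]
\end{proof}

\shaded{orange!10}{\begin{theorem}\label{thm:convex}
For every envelope $\A$ and every integer $k\ge0$,
\[
\mathsf v(\A)\le\mathsf h(\A)\le16k\,\mathsf v(\A)+\omega\big(e^{-k/1024}\big).
\]
In particular, $\mathsf h(\A)=0$ if and only if $\A$ has no variance region. If $|\zeta|\le L$ for all $\zeta\in\A$, and $\mathsf v(\A)>0$, then
\begin{equation}
\mathsf h(\A)\le2^{14}\,\mathsf v(\A)\log\big(eL/\mathsf v(\A)\big).\label{eq:log}
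\end{equation}
\end{theorem}}
\begin{proof}
By \eqref{eq:V}, every sign $s$ on a variance region satisfies $\nA s\ge\beta\,\Pm(A)$. This is the lower bound. For the upper bound, fix $v>\mathsf v(\A)$.

\emph{Step 1.} We claim that every set $S$ admits $u\in\K_S$ with
\begin{equation}
\nA u\le8v\quad\text{and}\quad\E\{u^2\}\ge\Pm(S)/8.\label{eq:partial}
\end{equation}
We may assume $\Pm(S)>0$. Take $u$ from Lemma~\ref{lem:var} with $t=8v/\Pm(S)$, and let $A=S\cap\{|u|\le1/2\}$. Applying the lemma to $g/2$ gives $\nA g\ge\frac t4\E\{g^2\}$ for all $g\in\K_A$. Hence $\frac t4\Pm(A)\le v$, that is, $\Pm(A)\le\Pm(S)/2$. This proves \eqref{eq:partial}.

\emph{Step 2.} Let $\psi(x)=\sqrt{1-x^2}$ and $\Psi(\theta)=\E\{\one_S\psi(\theta)\}$. Given $\theta\in\K_S$, put $a=\one_S-|\theta|$ and $S_j=\{2^{-j}\le a<2^{1-j}\}$ for $j\ge0$. Choose $u_j\in\K_{S_j}$ as in \eqref{eq:partial}, and set $b=\sum_j2^{-j}u_j$. Then $\nA b\le16v$. Also $|b|\le a$, so $\theta\pm b\in\K_S$.

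At a point of $S_j$, every $x$ between $\theta-b$ and $\theta+b$ satisfies $1-x^2\le2(a+|b|)\le2^{3-j}$. Since $\psi''(x)=-(1-x^2)^{-3/2}$,
\[
\psi(\theta)-\tfrac12\big(\psi(\theta+b)+\psi(\theta-b)\big)\ge\tfrac12\,2^{(3j-9)/2}\,b^2
\]
on $S_j$. By \eqref{eq:partial}, the integral of the right side over $S_j$ is at least $2^{-(17+j)/2}\Pm(S_j)$. On the other hand, $\psi(\theta)\le\sqrt{2a}\le2^{1-j/2}$ on $S_j$, while $\psi(\theta)=b=0$ on $S\setminus\bigcup_jS_j$. Summing over $j$, we find that one of the two functions $\theta'=\theta\pm b$ satisfies
\[
\Psi(\theta')\le(1-2^{-10})\Psi(\theta).
\]

\emph{Step 3.} Repeating Step 2 gives $\theta_k\in\K_S$ with $\nA{\theta_k-\theta}\le16kv$ and $\Psi(\theta_k)\le e^{-k/1024}$. The sign $s=\one_S\sgn\theta_k$ satisfies $|s-\theta_k|\le\one_S\psi(\theta_k)\le1$. Therefore $\nA{s-\theta}\le16kv+\omega(e^{-k/1024})$, and we let $v\downarrow\mathsf v(\A)$.

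If $\mathsf v(\A)=0$, let $k\to\infty$. In the bounded case, $\omega(t)\le Lt$ and $\mathsf v(\A)\le L$, so $k=\lceil1024\log(L/\mathsf v(\A))\rceil$ gives \eqref{eq:log}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:convex} covers every countably additive measure $\nu$ with values in a real Banach space. Take for $\Pm$ a control measure of $\nu$, and for $\A$ the densities of the scalar measures $x^*\nu$ with $\|x^*\|\le1$ \cite[Ch.~I]{DU}. Then $\nA g=\|\int g\,d\nu\|$, and $\mathsf h(\A)/2$ is the supremum of the Hausdorff distances between the range of a restriction of $\nu$ and its convex hull. So all these ranges have convex closure exactly when there is no variance region.
\end{remark}

\begin{remark}
In operator theory, the property $\mathsf h(\A)=0$ is called \emph{narrowness}, and the closest earlier results concern special range spaces. An operator on $\mathcal L_p$ fails to be narrow exactly when it is bounded below on some $\mathcal L_p(A)$, for $p=1$ \cite{Ros} and for $p=2$ \cite{Ran}. Sufficient conditions for narrowness, obtained by building signs in many small steps, appear in \cite{KS} and \cite[Thms.~A--C]{MPRS}. Step 2 above is a form of Beck's partial coloring method \cite{Beck}. On $n$ points, a volumetric quantity determines hereditary discrepancy in any norm within a factor $O(\log n)$ \cite{DNTT}, whereas \eqref{eq:log} does not involve the number of points. A related passage from a qualitative property to a local quadratic inequality occurs in ergodic theory \cite{BISG}.
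\end{remark}

We next show that neither the logarithm nor the exponent in \eqref{eq:V} can be improved. The use of heavy-tailed variables in the second part follows an idea of Talagrand \cite{Tal}.

\begin{proposition}\label{prop:sharp}
\textnormal{(a)} The bound \eqref{eq:log} is attained, up to an absolute constant, by envelopes with $L=1$ and $\mathsf v(\A)\to0$.

\textnormal{(b)} Let $\Pm$ be Lebesgue measure on $[0,1]$, and let $1\le q<2$. There is an envelope of probability densities bounded by $2$ that has a variance region, but for which no $\beta>0$ and no set $A$ of positive measure satisfy $\nA g\ge\beta\,\E\{|g|^q\}$ on $\K_A$.
\end{proposition}
\begin{proof}
(a) For $n$ a power of $3$, there are three orderings of $n$ points such that every $\pm1$ coloring has a sum of absolute value $\Omega(\log n)$ on some interval of one ordering \cite{NNN}. Let $\Pm$ be uniform, and let $\A$ consist of the indicators of these intervals. Then $\mathsf h(\A)=\Omega(n^{-1}\log n)$, and singletons give $\mathsf v(\A)\ge1/n$.

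Given $A$, cut it in each ordering into consecutive blocks of six points and a shorter remainder. Requiring $g\in\K_A$ to sum to zero on each full block imposes at most $|A|/2$ equations. A vertex $g$ of the resulting polytope has at least $|A|/2$ entries equal to $\pm1$, and its interval sums are at most $10$ in absolute value. Inserting it in \eqref{eq:V} gives $\mathsf v(\A)\le20/n$.

(b) Fix $r\in(q,2)$. Let $y_1,y_2,\dots$ be independent symmetric variables that generate the Borel sets up to null sets, with $\Pm(|y_k|>t)=t^{-r}$ for $t\ge1$. Let $\mathcal M$ be the space of finite sums $\sum_kH_ky_k$, where $H_k$ is a bounded function of $y_1,\dots,y_{k-1}$. Define
\[
\A=\{1+\zeta:|\zeta|\le1,\ \ip{\zeta}{Z}=0\text{ for all }Z\in\mathcal M+\R\}.
\]
By the Hahn--Banach theorem, $\nA g=|\E\{g\}|+\dist(g,\mathcal M+\R)$, with distances taken in $\mathcal L_1$. Elements of $\mathcal M$ have mean zero, so
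\begin{equation}
\tfrac12\dist(g,\mathcal M)\le\nA g\le2\dist(g,\mathcal M).\label{eq:dist}
\end{equation}

Let $\eta=(2-r)/4$, $\chi(x)=(1-x^2)_+^2$ and
\[
\varphi(x)=(|x|-1)_++\eta\chi(x).
\]
We claim that $\E\{\varphi(x+\tau y_1)\}\ge\varphi(x)$ for all real $x$ and $\tau$. For $|x|\ge1$, this follows from Jensen's inequality and $\chi\ge0=\chi(x)$. Now let $|x|<1$. The map $x\mapsto\E\{(|x+\tau y_1|-1)_+\}$ is even and convex, so it is smallest at zero. Also, $0\le\chi\le1$ and $\chi(x)+2x^2$ is convex. By symmetry of $y_1$, the difference $\E\{\varphi(x+\tau y_1)\}-\varphi(x)$ is therefore at least
\[
\E\{(|\tau y_1|-1)_+\}-2\eta\,\E\{\min\{\tau^2y_1^2,1\}\}.
\]
For $|\tau|\le1$, the first expectation equals $|\tau|^r/(r-1)$ and the second is at most $2|\tau|^r/(2-r)$. For $|\tau|>1$, the first is at least $1$ and the second equals $1$. The claim follows in both cases.

Successive conditioning now gives $\E\{\varphi(Z)\}\ge\varphi(0)=\eta$ for every $Z\in\mathcal M$. Since $\varphi$ is $1$-Lipschitz and $\varphi(\pm1)=0$, every sign $s$ on $[0,1]$ has $\dist(s,\mathcal M)\ge\eta$. By \eqref{eq:dist} and Theorem~\ref{thm:convex}, a variance region exists.

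Finally, fix $A$ with $\Pm(A)>0$ and $T>1$. Let $g_k$ be $\one_Ay_k/T$ clipped to $[-1,1]$, so that $\E\{|g_k|^q\}\ge\Pm(A)T^{-q}$. With $H_k=\Pm(A\,|\,y_1,\dots,y_{k-1})$, we have
\[
\|g_k-H_ky_k/T\|_1\le\|\one_A-H_k\|_1+T^{-r}/(r-1).
\]
Martingale convergence and \eqref{eq:dist} give $\limsup_k\nA{g_k}\le2T^{-r}/(r-1)$. Letting $T\to\infty$ excludes every $\beta>0$.
\end{proof}

\section{Nonconvex Risk-Constrained Learning}\label{sec:learning}
We adopt the model of \cite{KP23}. For $i\in\mathbb N_m$, let $(\bm X_i,Y_i)$ be a random example in $\R^d\times\R$ with feature distribution $\mathcal D_{\bm X_i}$, and let $\ell_i$ be a real-valued loss, possibly nonconvex or discontinuous. Let $\Pm$ be a Borel probability measure that dominates all $\mathcal D_{\bm X_i}$, such as their average, and put $w_i=d\mathcal D_{\bm X_i}/d\Pm$. The problem is
\begin{equation}
\boxed{\begin{array}{rl}
\underset{\bm f\in\mathcal F}{\min}&\rho_0\big(\widehat\rho_0(\ell_0(\bm f(\bm X_0),Y_0)|\bm X_0)\big)\\
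\mathrm{s.t.}&\rho_i\big(\widehat\rho_i(\ell_i(\bm f(\bm X_i),Y_i)|\bm X_i)\big)\le c_i
\end{array}}\tag{RCL}\label{eq:RCL}
\end{equation}
with one constraint for each $i\in\mathbb N_m^+$. As in \cite{KP23}, the conditional risk mappings $\widehat\rho_i$ need only obey the substitution rule. That is, the argument of $\rho_i$ equals $F_i(\bm f(\bm X_i),\bm X_i)$ for a Borel function $F_i$. We write $Z_i^{\bm f}(\bm x)=F_i(\bm f(\bm x),\bm x)$ and regard $\rho_i$ as a functional of $Z_i^{\bm f}$.

To allow unbounded losses, let $\mathcal Z(\A)$ be the space of functions $Z$ for which $\sup_{\zeta\in\A}\E\{|\zeta(Z-Z')|\}$ can be made arbitrarily small with $Z'$ simple. It contains $\mathcal L_\infty$, and $\nA\cdot$ is finite on it. We say that \eqref{eq:RCL} is \emph{governed by} $\A$ if the following holds.

\shaded{blue!5}{\begin{assumption}\label{ass:main}\leavevmode
\begin{enumerate}
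\item $\mathcal F$ is decomposable: it contains the splice $\bm f\one_B+\bm f'\one_{B^c}$ for all $\bm f,\bm f'\in\mathcal F$ and all Borel sets $B$.
\item For each $i\in\mathbb N_m$, there is an envelope $\A_i\subseteq\A$ such that $\rho_i$ is real-valued, convex and $\|\cdot\|_{\A_i}$-continuous on a subspace of $\mathcal Z(\A_i)$ containing every $Z_i^{\bm f}$.
\item The problem is strictly feasible, and its optimal value $\mathsf P^*$ is finite.
\end{enumerate}
\end{assumption}}

\begin{remark}
Condition 2 holds for every outer risk measure admitted in \cite{KP23}. One takes for $\A_i$ its bounded dual set multiplied by $w_i$, and for $\A$ the convex hull of $\bigcup_i\A_i$. More generally, it holds for every continuous convex functional on $\mathcal L_p(\mathcal D_{\bm X_i})$, $p<\infty$, with the dual unit ball in place of the dual set. If the functional depends only on a conditional expectation, as in \cite{KP}, the ball can be restricted to functions of the conditioning variable.
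\end{remark}

The dual function is
\[
\mathsf D(\bm\lambda)=\inf_{\bm f\in\mathcal F}\Big\{\rho_0(Z_0^{\bm f})+\sum_{i=1}^m\lambda_i\big(\rho_i(Z_i^{\bm f})-c_i\big)\Big\},
\]
and $\mathsf D^*=\sup_{\bm\lambda\ge0}\mathsf D(\bm\lambda)$. Strong duality means that $\mathsf P^*=\mathsf D^*$ and that this supremum is attained.

We also use the convex relaxation of \eqref{eq:RCL}. Let $\mathcal W$ be the set of loss profiles $\bm Z^{\bm f}=(Z_i^{\bm f})_{i\in\mathbb N_m}$. Let $\mathsf R^*$ be the infimum of $\rho_0(W_0)$ over all $\bm W\in\conv\mathcal W$ with $\rho_i(W_i)\le c_i$, $i\in\mathbb N_m^+$. Such a $\bm W$ is the profile of a randomized policy whose randomness is averaged out before the outer risks are evaluated. The relaxation is convex and strictly feasible. If $\mathsf R^*$ is finite, it therefore has a Lagrange multiplier $\bm\lambda^*\ge0$ \cite[Sec.~8.3]{Lue}. Restricting its Lagrangian to $\mathcal W$ gives
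\begin{equation}
\mathsf R^*\le\mathsf D(\bm\lambda^*)\le\mathsf D^*\le\mathsf P^*.\label{eq:chain}
\end{equation}

We need one lemma for each direction of the main result.

\begin{lemma}\label{lem:mult}
Suppose that $\A$ has no variance region. For $i\in\mathbb N_m$, let $\A_i\subseteq\A$ and $\Delta_i\in\mathcal Z(\A_i)$. Then, for every set $S$ and every $\varepsilon>0$, there is a sign $s$ on $S$ with $\max_i\|s\Delta_i\|_{\A_i}<\varepsilon$.
\end{lemma}
\begin{proof}
Choose simple functions $\Delta_i'$, bounded by some $M>0$, with $\sup_{\zeta\in\A_i}\E\{|\zeta(\Delta_i-\Delta_i')|\}<\varepsilon/2$. Partition $S$ into $n$ sets on each of which all $\Delta_i'$ are constant. By Theorem~\ref{thm:convex}, the $j$th set carries a sign $s_j$ with $\nA{s_j}<\varepsilon/(2Mn)$. Take $s=\sum_js_j$.
\end{proof}

For the converse, consider all classifiers $f:\R^d\to\{-1,1\}$, with labels $Y_i=\one_A(\bm X_i)$, losses $\ell_0(z,y)=zy=-\ell_1(z,y)$, and conditional expectations as inner mappings. With $\rho_0=\rho_1=\rho$, problem \eqref{eq:RCL} becomes
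\begin{equation}
\min_{|s|=\one_A}\ \rho(s)\quad\text{subject to}\quad\rho(-s)\le c_1.\tag{T}\label{eq:T}
\end{equation}

\begin{lemma}\label{lem:gap}
Let $\rho$ be sublinear on $\mathcal L_\infty$, with $\rho(-\one_A)=-\rho(\one_A)$. Suppose that there are $\theta\in(-1,1)$ and $\delta>0$ such that
\[
\max\{\rho(s-\theta\one_A),\rho(\theta\one_A-s)\}\ge\delta
\]
for all signs $s$ on $A$. Then, for a suitable $c_1$, problem \eqref{eq:T} is strictly feasible and $\mathsf P^*-\mathsf D^*\ge\delta$.
\end{lemma}
\begin{proof}
Let $\kappa=\rho(\one_A)$ and $c_1=-\theta\kappa+\delta/2$. Sublinearity gives $\rho(Z+a\one_A)=\rho(Z)+a\kappa$ for all real $a$. A feasible $s$ thus has $\rho(\theta\one_A-s)\le\delta/2$, which forces $\rho(s-\theta\one_A)\ge\delta$. Hence $\mathsf P^*\ge\theta\kappa+\delta$.

The signs $\pm\one_A$ have objective and constraint values $\pm(\kappa,-\kappa)$. Their average with weights $(1\pm\theta)/2$ is $(\theta\kappa,-\theta\kappa)$. So one of them is strictly feasible, and $\mathsf D(\lambda)\le\theta\kappa$ for all $\lambda\ge0$.
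\end{proof}

\shaded{orange!10}{\begin{theorem}\label{thm:main}
For a convex envelope $\A$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\A$ has no variance region.
\item[(b)] Every problem governed by $\A$ exhibits strong duality.
\item[(c)] Every problem governed by $\A$ satisfies $\mathsf P^*=\mathsf R^*$.
\end{enumerate}
If (a) fails, then (b) and (c) already fail for the one-constraint problem \eqref{eq:T}. For (c), one may take $\rho=\rho_\A$. For (b), one may take $\rho=\rho_{\A'}$, where $\A'$ is the intersection of $\A$ with a hyperplane. Both are coherent if $\A$ consists of probability densities.
\end{theorem}}
\begin{proof}
\emph{(a) implies (b) and (c).} Equip loss profiles with the seminorm $\max_i\|W_i\|_{\A_i}$. Given $\bm f,\bm f'\in\mathcal F$, let $\bm\Delta=(\bm Z^{\bm f}-\bm Z^{\bm f'})/2$. For a sign $s$ on $\R^d$, the splice that follows $\bm f$ where $s=1$ and $\bm f'$ elsewhere has the profile
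\[
\tfrac12(\bm Z^{\bm f}+\bm Z^{\bm f'})+s\bm\Delta.
\]
By Lemma~\ref{lem:mult}, the last term can be made arbitrarily small. So the closure of $\mathcal W$ is midpoint convex, and hence convex. In other words, $\mathcal W$ is dense in $\conv\mathcal W$.

Let $\bm W$ be feasible for the relaxation, and let $\bm f^\circ$ be strictly feasible. For $\tau\in(0,1)$, the profile $\bm W^\tau=(1-\tau)\bm W+\tau\bm Z^{\bm f^\circ}$ is strictly feasible. By density and continuity, $\mathsf P^*\le\rho_0(W_0^\tau)$. Letting $\tau\downarrow0$ and minimizing over $\bm W$ gives $\mathsf P^*=\mathsf R^*$. Strong duality then follows from \eqref{eq:chain}.

In the rest of the proof, $A$ is a variance region with constant $\beta$, and both feature distributions in \eqref{eq:T} equal $\Pm$.

\emph{Failure of (c).} Let $\rho=\rho_\A$ and $\delta=\beta\,\Pm(A)$. Then $\max\{\rho(s),\rho(-s)\}\ge\delta$ for all signs $s$ on $A$. If $\inf_s\rho(s)\le0$, the level $c_1=\delta/2$ gives strict feasibility and $\mathsf P^*\ge\delta$. Otherwise, any large $c_1$ gives strict feasibility and $\mathsf P^*>0$. In both cases the zero profile is feasible for the relaxation, so $\mathsf R^*\le0$.

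\emph{Failure of (b).} The set $I=\{\ip{\zeta}{\one_A}:\zeta\in\A\}$ is a bounded interval, and $I\ne\{0\}$ by \eqref{eq:V}. Choose $\kappa\ne0$ in its relative interior, and let $\A'=\{\zeta\in\A:\ip{\zeta}{\one_A}=\kappa\}$. We claim that, for some $\xi\in\mathcal L_1$ and $C<\infty$,
\begin{equation}
\nA g\le C\big(\|g\|_{\A'}+|\ip{\xi}{g}|\big)\quad\text{for all }g\in\mathcal L_\infty.\label{eq:section}
\end{equation}
If $I$ is a point, then $\A'=\A$ and this is clear. Otherwise, pick $\xi,\xi'\in\A$ with $\ip{\xi}{\one_A}<\kappa<\ip{\xi'}{\one_A}$. For $\zeta\in\A$ with $\ip{\zeta}{\one_A}\ge\kappa$, some combination $\tau\zeta+(1-\tau)\xi$ lies in $\A'$. Here $\tau$ is bounded away from zero, because $I$ is bounded. This bounds $|\ip{\zeta}{g}|$ as in \eqref{eq:section}, in particular for $\zeta=\xi'$. The remaining $\zeta$ are handled in the same way, with $\xi'$ in place of $\xi$.

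By \eqref{eq:V} and \eqref{eq:section}, the space $\mathcal N$ of bounded functions $g$ supported on $A$ with $\|g\|_{\A'}=0$ has dimension at most one. It does not contain $\one_A$, since $\kappa\ne0$.

Suppose that signs $s_n$ on $A$ satisfy $\|s_n-\theta\one_A\|_{\A'}\to0$. Pass to a subsequence along which $\ip{\xi}{s_n}$ converges. Applying \eqref{eq:section} and \eqref{eq:V} to $(s_n-s_k)/2$ shows that it is Cauchy in $\mathcal L_2$. Its limit is a sign $s$ with $s-\theta\one_A\in\mathcal N$.

If this happened for both $\theta=0$ and $\theta=1/2$, we would have $s'-\frac12\one_A=as$ for some signs $s,s'$ on $A$ and some real $a$. Then $|s'-\frac12|$, and hence $s'$, would be constant on $A$. This would give $\one_A\in\mathcal N$, which is false. So $\inf_s\|s-\theta\one_A\|_{\A'}>0$ for one of these two values of $\theta$, and Lemma~\ref{lem:gap} applies to $\rho_{\A'}$.
\end{proof}

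\begin{remark}\label{rem:single}
Statement (b) concerns the class of risks governed by $\A$, and the passage to $\A'$ cannot always be omitted. For example, $\rho_\A=\|\cdot\|_1$ has a variance region, yet it is the expectation of another loss, so by itself it causes no gap when $\Pm$ is nonatomic. No such passage is needed for (c), or for the risks in Section~\ref{sec:groups}. Note also that Proposition~\ref{prop:sharp}(b), with $q=1$, now yields duality gaps for coherent risks whose seminorm dominates that of CVaR on no region.
\end{remark}

We turn to the size of the gap. Suppose that $|\zeta|\le L$ on $\A$. Call a problem governed by $\A$ \emph{normalized} if $|Z_i^{\bm f}|\le1$ and each $\rho_i$ is $1$-Lipschitz for $\nA\cdot$. The worst-case cost of deterministic policies is
\[
\mathsf e_m\triangleq\sup\ \sup_{\bm W\in\conv\mathcal W}\ \inf_{\bm f\in\mathcal F}\ \max_{i\in\mathbb N_m}\big\{\rho_i(Z_i^{\bm f})-\rho_i(W_i)\big\},
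\]
where the first supremum is over normalized problems with $m$ constraints. Different losses weight the feature space differently. Accordingly, for $\bm\Delta:\R^d\to[-1,1]^{m+1}$, we put
\[
\bm\Delta\A=\{\Delta_i\zeta:i\in\mathbb N_m,\ \zeta\in\A\},\qquad\mathsf v_m\triangleq\sup_{\bm\Delta}\mathsf v(\bm\Delta\A).
\]

\shaded{orange!10}{\begin{theorem}\label{thm:size}
With the right side read as zero if $\mathsf v_m=0$,
\[
\mathsf v_m\le\mathsf e_m\le2^{15}\log(m+2)\,\mathsf v_m\log(eL/\mathsf v_m).
\]
If, in a normalized problem, some policy satisfies all constraints with slack $\sigma>\mathsf e_m$, then
\[
\mathsf P^*-\mathsf D^*\le(1+2L/\sigma)\,\mathsf e_m.
\]
Conversely, whenever $0<v<\mathsf v(\A)$, some normalized problem with one constraint has $\mathsf P^*-\mathsf D^*\ge v/8$.
\end{theorem}}
\begin{proof}
Let $A$ be a variance region of $\bm\Delta\A$ with constant $\beta$. Use all $\pm1$ classifiers, the labels $Y_i=(\Delta_i\one_A)(\bm X_i)$, the losses $zy$, and $\rho_i=\nA\cdot$. Then $\bm0\in\conv\mathcal W$, while $\max_i\rho_i(Z_i^f)=\|f\one_A\|_{\bm\Delta\A}\ge\beta\,\Pm(A)$ for every $f$. Hence $\mathsf e_m\ge\mathsf v_m$.

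For the upper bound, let $\bm W$ be a convex combination of finitely many profiles. By Carath\'eodory's theorem, $\bm W(\bm x)$ lies in the convex hull of an affinely independent subfamily of their values at $\bm x$. Partition $\R^d$ according to the first such subfamily in a fixed order, and splice. This gives $\bm W=\sum_{k=1}^Ka_k\bm Z^k$, where $K=m+2$, $\bm Z^k\in\mathcal W$, and the $a_k\ge0$ are measurable functions that sum to one.

We now remove one term. By splicing again, we may assume that $a_{K-1}$ and $a_K$ are the two smallest weights at every point. Their sum $b$ is then at most $2/K$. Put
\[
\bm\Delta=\frac{Kb}4(\bm Z^{K-1}-\bm Z^K),\qquad\theta=\frac{a_{K-1}-a_K}b,
\]
with $\theta=0$ where $b=0$. Then $|\Delta_i|\le1$, and the last two terms of the sum add up to
\[
\frac b2(\bm Z^{K-1}+\bm Z^K)+\frac2K\,\theta\bm\Delta.
\]
Replacing $\theta$ by a sign $s$ on $\R^d$ turns this into $b$ times an element of $\mathcal W$. It changes each coordinate by at most $\frac2K\|s-\theta\|_{\bm\Delta\A}$ in $\nA\cdot$. We repeat until one term remains. Since $\sum_{K=2}^{m+2}2/K\le2\log(m+2)$, we obtain
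\[
\mathsf e_m\le2\log(m+2)\sup_{\bm\Delta}\mathsf h(\bm\Delta\A).
\]
Theorem~\ref{thm:convex} gives the stated bound, because $x\log(eL/x)$ is increasing on $(0,L]$.

For the duality gap, take $\bm W^\tau$ from the proof of Theorem~\ref{thm:main}, where $\bm f^\circ$ has slack $\sigma$ and $\mathsf e_m/\sigma<\tau<1$. It has slack $\tau\sigma>\mathsf e_m$ and objective value at most $\rho_0(W_0)+2L\tau$. By the definition of $\mathsf e_m$, it follows that $\mathsf P^*\le\mathsf R^*+2L\tau+\mathsf e_m$. Now let $\tau\downarrow\mathsf e_m/\sigma$ and use \eqref{eq:chain}.

Finally, let $A$ be a variance region of $\A$ with $\beta\,\Pm(A)\ge v$. Choose $\xi\in\A\cup(-\A)$ with $\kappa\triangleq\ip{\xi}{\one_A}\ge\frac12\nA{\one_A}$, and set
\[
\rho(Z)=\tfrac14\ip{\xi}{Z}+\tfrac14\big\|Z-\kappa^{-1}\ip{\xi}{Z}\one_A\big\|_\A.
\]
This functional is sublinear and $1$-Lipschitz, with $\rho(\pm\one_A)=\pm\kappa/4$. The triangle inequality gives $\max\{\rho(s),\rho(-s)\}\ge\nA s/8\ge v/8$ for signs $s$ on $A$. Apply Lemma~\ref{lem:gap} with $\theta=0$.
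\end{proof}

\section{The subgroup-risk case}\label{sec:groups}
Let $\mathcal G$ be a class of Borel subsets of $\R^d$ that contains $\R^d$ and is closed under complements. Fix $\alpha\in(0,1/2]$, and consider the outer risks
\begin{equation}
\boxed{\rho_i(Z)=\sup_{G\in\mathcal G,\ \mathcal D_{\bm X_i}(G)\ge\alpha}\E_{\mathcal D_{\bm X_i}}\{Z\,|\,G\}.}\tag{SR}\label{eq:SR}
\end{equation}
The class $\{\emptyset,\R^d\}$ gives the expectation. For nonatomic features, the class of all Borel sets gives $\mathrm{CVaR}_\alpha$. A \emph{$\mathcal G$-problem} is an instance of \eqref{eq:RCL} with the risks \eqref{eq:SR} and with $Z_i^{\bm f}\in\mathcal L_1(\mathcal D_{\bm X_i})$, which satisfies conditions 1 and 3 of Assumption~\ref{ass:main}. We write $\mathbb I=\{\one_G:G\in\mathcal G\}$.

Recall that $\mathcal G$ is a \emph{universal Glivenko--Cantelli class} if, under every distribution, empirical frequencies converge to probabilities uniformly over $\mathcal G$, almost surely. For countable $\mathcal G$, van Handel \cite{vH} proved that this is equivalent to each of the following conditions.
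\begin{itemize}
\item $\mathbb I$ is totally bounded in $\mathcal L_1(\Pm)$ for every $\Pm$.
\item There is no sequence $G_n\in\mathcal G$ for which $\bm x\mapsto(\one_{G_n}(\bm x))_n$ maps $\R^d$ onto $\{0,1\}^{\mathbb N}$.
\end{itemize}

We also consider a much larger class. A \emph{cylinder} is a Borel set that is invariant under translations along some line. Equivalently, membership is an arbitrary Borel function of $d-1$ linear features. Let $\mathcal G_r$ consist of all Boolean combinations of $r$ cylinders, with unrestricted directions.

\shaded{orange!10}{\begin{theorem}\label{thm:groups}\leavevmode
\begin{enumerate}
\item[(a)] Fix $\Pm$. All $\mathcal G$-problems with $\mathcal D_{\bm X_i}\ll\Pm$ exhibit strong duality if and only if $\mathbb I$ has no variance region under $\Pm$.
\item[(b)] Let $\mathcal G$ be countable. All $\mathcal G$-problems with nonatomic features exhibit strong duality if and only if $\mathcal G$ is a universal Glivenko--Cantelli class.
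\item[(c)] Let $d\ge2$ and $r\ge1$. All $\mathcal G_r$-problems whose features have Lebesgue densities exhibit strong duality.
\end{enumerate}
\end{theorem}}
\begin{proof}
(a) Let $\A_i=w_i\mathbb I$. Then $\mathcal Z(\A_i)$ consists of the $\mathcal D_{\bm X_i}$-integrable functions, and $\rho_i$ is $\alpha^{-1}$-Lipschitz for $\|\cdot\|_{\A_i}$. So the problem is governed by $\A=\conv\bigcup_i\A_i$. Suppose that $\mathbb I$ has no variance region. Lemma~\ref{lem:mult}, applied to $\mathbb I$ with $\Delta_i=w_i$, shows that every set carries signs with $\nA s$ arbitrarily small. Hence $\A$ has no variance region, and Theorem~\ref{thm:main} applies.

Conversely, let $A$ be a variance region of $\mathbb I$ with constant $\beta$. Let $\rho$ be \eqref{eq:SR} under $\mathcal D=\Pm(\cdot\,|A)$, so that $\rho(\pm\one_A)=\pm1$. For a sign $s$ on $A$, put $M=\max\{\rho(s),\rho(-s)\}$. If $\mathcal D(G)\ge1/2$, then $|\E_{\mathcal D}\{s\one_G\}|\le M$. For any other $G\in\mathcal G$, writing $\one_G=1-\one_{G^c}$ gives the bound $2M$. By \eqref{eq:V}, $2M\ge\beta$, and Lemma~\ref{lem:gap} produces a gap.

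(b) Suppose that $\mathcal G$ is universal Glivenko--Cantelli, and let $\Pm$ be the average of the feature distributions. Then $\Pm$ is nonatomic and $\mathbb I$ is totally bounded, so there is no variance region and (a) applies.

Otherwise, some map $\bm x\mapsto(\one_{G_n}(\bm x))_n$ is onto $\{0,1\}^{\mathbb N}$. By the Jankov--von Neumann theorem \cite[Thm.~18.1]{Kec}, this Borel surjection has a universally measurable right inverse $\pi$. Enumerate the finite unions of rational intervals in $[0,1]$ as $E_1,E_2,\dots$, and put $\gamma(t)=\pi((\one_{E_n}(t))_n)$. Then $\gamma$ is injective and $\gamma^{-1}(G_n)=E_n$. The image $\Pm$ of Lebesgue measure under $\gamma$ is therefore nonatomic. The sets $E_n$ approximate every measurable subset of $[0,1]$, so, for $|g|\le1$,
\[
\|g\|_{\mathbb I}\ge\sup_n\Big|\int_{E_n}g(\gamma(t))\,dt\Big|\ge\tfrac12\|g\|_1\ge\tfrac12\E\{g^2\}.
\]
Part (a) now gives a problem with nonatomic features and a gap.

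(c) Let $\phi(\bm x)=|\bm x|^{2r}$. We claim that, for every Lebesgue integrable $w$,
\begin{equation}
\sup_{G\in\mathcal G_r}\Big|\int_Gw\,e^{\mathrm in\phi}\,d\bm x\Big|\to0\quad\text{as }n\to\infty.\label{eq:osc}
\end{equation}
Granting this, let $\Pm$ be the average of the feature distributions, and apply \eqref{eq:osc} to its density times $\one_A$. The functions $g_n=\one_A\cos(n\phi)$ then satisfy $\|g_n\|_{\mathbb I}\to0$ and $\E\{g_n^2\}\to\Pm(A)/2$. So no set $A$ is a variance region, and (a) applies.

To prove \eqref{eq:osc}, we may assume by approximation that $w$ is continuous and supported in a ball of radius $R$. Every $G\in\mathcal G_r$ is a disjoint union of at most $2^r$ intersections of $r$ cylinders. It thus suffices to replace $\one_G$ by a product $b_1\cdots b_r$, where $|b_j|\le1$ and $b_j$ is invariant along a unit vector $\bm v_j$.

We remove these factors by the repeated Cauchy--Schwarz argument of \cite{BNS}. Write $\partial_{\bm h}u(\bm x)=u(\bm x+\bm h)\overline{u(\bm x)}$. Let $u$ be bounded and supported in the ball, and let $|b|\le1$ be invariant along a unit vector $\bm v$. The Cauchy--Schwarz inequality on $\bm v^\perp$ gives
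\[
\Big|\int ub\,d\bm x\Big|^2\le(2R)^{d-1}\int_{-2R}^{2R}\Big|\int\partial_{t\bm v}u\,d\bm x\Big|\,dt.
\]
The operation $\partial_{\bm h}$ is multiplicative. It also preserves invariance along any direction, and support in the ball. Induction and Jensen's inequality therefore give, with $C=C(R,d,r)$,
\begin{multline}
\Big|\int u\,b_1\cdots b_r\,d\bm x\Big|^{2^r}\\
\le C\int_{[-2R,2R]^r}\Big|\int\partial_{t_1\bm v_1}\cdots\partial_{t_r\bm v_r}u\,d\bm x\Big|\,d\bm t.\label{eq:box}
\end{multline}

Take $u=we^{\mathrm in\phi}$. If \eqref{eq:osc} failed, the right side of \eqref{eq:box} would stay away from zero along a subsequence of $n$ on which the directions converge to unit vectors $\bm v_1,\dots,\bm v_r$. Fix $\bm t$ with no zero coordinate. The inner integral has the form $\int U_ne^{\mathrm in\phi_n}d\bm x$. The amplitudes $U_n$ are supported in the ball and converge uniformly to some $U$. The polynomials $\phi_n$ converge coefficientwise to $\phi_*$, the iterated difference of $\phi$ with steps $t_j\bm v_j$.

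The part of $\phi_*$ of degree $r$ is $t_1\cdots t_r$ times the mixed derivative of $\phi$ along $\bm v_1,\dots,\bm v_r$. Modulo $|\bm x|^2$, that derivative equals $2^rr!\prod_j\bm v_j^\top\bm x$. It is nonzero, because $|\bm x|^2$ is irreducible over $\R$ for $d\ge2$. Hence $\nabla\phi_*\ne0$ almost everywhere.

Approximate $U$ in $\mathcal L_1$ by a smooth function with compact support in $\{\nabla\phi_*\ne0\}$. On that support, $|\nabla\phi_n|$ is bounded below for large $n$, so one integration by parts bounds the corresponding integral by $O(1/n)$. The inner integral in \eqref{eq:box} thus tends to zero for almost every $\bm t$. Dominated convergence gives a contradiction.
\end{proof}

Let us compare Theorem~\ref{thm:groups} with earlier results. The class $\mathcal G_r$ contains every set of the form $\{x_1\in B\}$. Its indicators are therefore not totally bounded, and Uhl's theorem does not apply. It also contains every half-space, so by the Cram\'er--Wold theorem no nonzero integrable function has zero integral over all its members. The envelope is thus not thin, and the risk does not factor through the conditional expectation required in \cite{KP}. Nor is $\mathcal G_r$ a Glivenko--Cantelli class, since every finite sample lies in a cylinder of Lebesgue measure zero.

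In the other direction, Theorem~\ref{thm:main} recovers the strong duality conclusion of \cite{KP}, for problems of the form \eqref{eq:RCL} with continuous risks on $\mathcal L_p$, $p<\infty$, as the case of a thin envelope. Its proof applies unchanged when $\mathcal W$ is merely dense in the set of profiles of a decomposable class, as in \cite{KP,Rahimi}. Thinness does give more in two respects: it yields exact convexity, and it accommodates arbitrary convex risks on $\mathcal L_\infty$. We claim neither here.

\section{Conclusion}
We have shown that a uniformly integrable risk envelope guarantees strong duality in nonconvex constrained learning exactly when it dominates the variance on no region of the feature space. For bounded envelopes, the associated index determines the worst-case cost of deterministic policies up to logarithmic factors, and thereby bounds the duality gap. Both statements follow from a sharp convexity theorem for general vector measures. For subgroup risks, the criterion identifies distribution-free strong duality with the universal Glivenko--Cantelli property, and it establishes strong duality for large nonparametric classes of subgroups whenever the features have densities.

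\end{document}
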